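# Only universal metric spaces attain the semidefinite bound for all Markov chains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kahale's invariant $\mu$ is the best bound on the relaxation time of a reversible Markov chain that flows and length functions can give. It is also the supremum, over all metric spaces $X$, of the Poincaré constant $\tau_X$ for $X$-valued functions. We show that $\tau_X$ is within a constant factor of $\mu$ for all chains if and only if $X$ contains every finite metric almost isometrically, up to scaling. Otherwise the ratio is at least a power of $\log\log n$, depending on $X$, on a sequence of $n$-state chains. Hence a space that contains all finite metrics with bounded *average* distortion contains them all with distortion $1+\epsilon$. We also characterize the spaces for which a bound on $\tau_X$ implies any bound on $\mu$. Finally, we prove that in Hadamard spaces $\tau_X$ tensorizes over lazy chains with a loss independent of the number of factors. This gives chains, of unbounded degree, with $\tau_X\le144$ for every Hadamard space $X$ and $\mu=\Omega((\log\log n)^2)$. It also shows that Naor's average John theorem remains sharp when Hilbert space is replaced by an arbitrary Hadamard space.

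## 1 Introduction

Throughout, a *chain* is an irreducible transition matrix $P$ on a finite set $V$ of $n\ge2$ states that is reversible with respect to its stationary distribution $\pi$. We put $Q(x,y)=\pi(x)P(x,y)$. The graph of the chain joins distinct states with $Q(x,y)>0$. Logarithms are in base 2.

Let $(X,d)$ be a metric space with at least two points. For $f:V\to X$, define

$$\mathcal V(f)=\sum_{x,y}\pi(x)\pi(y)\,d(f(x),f(y))^2,\qquad \mathcal E(f)=\sum_{x,y}Q(x,y)\,d(f(x),f(y))^2 .$$

Let $\tau_X=\tau_X(P)$ be the supremum of $\mathcal V(f)/\mathcal E(f)$ over non-constant $f$. Its reciprocal is called the nonlinear spectral gap [15, 17]. For $X=\mathbb R$ we get the relaxation time $\tau$.

Building on the path bounds of [4, 22], Kahale [8] studied the best bound $\mu$ on $\tau$ that a multicommodity flow and a length function can certify. He showed that

$$\mu=\max_l\frac{\sum_{x\ne y}\pi(x)\pi(y)\,\mathrm{dist}_l(x,y)^2}{\sum_{x\ne y}Q(x,y)\,l(x,y)^2},\tag{1}$$

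where $l$ assigns symmetric non-negative lengths to the edges and $\mathrm{dist}_l$ is the shortest-path distance. A map $f$ gives the lengths $l(x,y)=d(f(x),f(y))$, and a length function gives the pseudometric $\mathrm{dist}_l$. Thus Eq. 1 says that $\mu=\sup_X\tau_X$: a flow proves a Poincaré inequality in every geometry at once.

For the real line, Kahale showed that $\mu/\tau=O(\log^2n)$ and that expanders attain this order. We ask whether such a loss occurs in every geometry, or whether some space with nontrivial structure captures the power of flows.

The standard obstruction is again an expander. It is available for Banach spaces of nontrivial type [10, 15] and for certain Hadamard (complete CAT(0)) spaces [16]. However, some Hadamard spaces contain expanders with bounded distortion [7, 9]. For Hadamard spaces in general, Enflo's inequality [5] shows that $\tau_X=O(\sqrt\mu)$ on hypercubes. To our knowledge, no family of chains, of any degree, was known on which $\mu$ is unbounded while $\tau_X$ is bounded for all Hadamard $X$.

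More is known when every distance must be preserved. Say that a map from $(M,\rho)$ to $X$ has *distortion* at most $D$ if, for some $\lambda>0$, it multiplies each distance by a factor between $\lambda$ and $D\lambda$. Call $X$ *universal* if every finite metric space embeds in it with distortion arbitrarily close to 1. Mendel and Naor [13] showed that every non-universal space satisfies a metric cotype inequality. Eskenazis, Mendel and Naor [6] proved a sharp form of this inequality for Hadamard spaces, and deduced that they do not contain all metrics coarsely.

These inequalities concern the axis-parallel pairs in a torus with the $\ell_\infty$ metric, whereas $\tau_X$ concerns independent pairs. The distinction matters, since one coordinate of the torus already preserves the typical distance up to a constant factor. We give a construction that turns inequalities about special pairs into inequalities about independent pairs.

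The *average distortion* in $X$ of a finite metric space $(V,\rho)$ with a probability measure $\pi$ is the infimum of

$$\|f\|_{\rm Lip}\Big(\sum_{x,y}\pi(x)\pi(y)\rho(x,y)^2\Big/\mathcal V(f)\Big)^{1/2}$$

over maps $f:V\to X$ with $\mathcal V(f)>0$. This is the quadratic version [18] of a notion due to Rabinovich [21].

**Theorem 1.1** *If $X$ is universal, then $\tau_X=\mu$ for every chain. Otherwise there are $\alpha=\alpha(X)>0$ and chains with uniform stationary distribution and $n\to\infty$ such that*

$$\mu\ge(\log\log n)^{\alpha}\,\tau_X .$$

*The graph metrics of these chains have average distortion at least $(\log\log n)^{\alpha/2}$ in $X$.*

So universality on average is the same as universality. For Banach spaces, this qualitative conclusion can also be deduced from linear theory, by combining Pisier's Gaussian Poincaré inequality [20] with results of Maurey and Pisier [12]. Theorem 1.1 assumes no linear or geodesic structure.

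In nonpositive curvature, $\tau_X$ gives no bound on $\mu$ at all.

**Theorem 1.2** *There are chains, of unbounded degree and with $n\to\infty$, such that*

$$\mu\ge\tfrac1{12}(\log\log n)^2\qquad\text{and}\qquad\tau_X\le144\ \text{ for every Hadamard space }X .$$

Section 2 contains the construction. In Section 3 we prove Theorem 1.1 and characterize the spaces for which $\tau_X$ controls $\mu$. In Section 4 we prove a tensorization theorem for Hadamard spaces. We obtain Theorem 1.2 by applying it to the birth-death chain of [8, Section 3.1], and we derive sharp bounds on average distortion. Section 5 states what remains open.

## 2 From metric inequalities to Markov chains

By a *field* on $\mathbb Z^k$ we mean a family $(Y_z)_{z\in\mathbb Z^k}$ of random variables with values in a finite subset of $X$, whose joint law is invariant under translations.

Let $R\ge1$ be an integer. An *$(R,s)$-test* for $X$ in dimension $k$ is a pair $(u,v)$ of finitely supported random vectors in $\mathbb Z^k$ such that $\|u\|_\infty\le1$, $\|v\|_\infty\ge R$, and

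$$\mathbb E\,d(Y_0,Y_v)^2\le s\;\mathbb E\,d(Y_0,Y_u)^2\tag{2}$$

for every field $Y$ independent of $(u,v)$. Only the separate laws of $u$ and $v$ matter.

Taking the $Y_z$ independent and uniform on two points of $X$ gives $s\Pr(u\ne0)\ge1$. Thus $s\ge1$, and $u$ is not identically zero. By translation invariance, replacing $u$ by $-u$ does not change Eq. 2, so we may assume that the law of $u$ is symmetric.

**Lemma 2.1** *Let $(M,\rho)$ be a finite metric space. Let $(p,p')$ and $(q,q')$ be random pairs in $M$ with $\rho(p,p')\le1$ and $\rho(q,q')\ge R$. Suppose that every $f:M\to X$ satisfies*

$$\mathbb E\,d(f(q),f(q'))^2\le s\;\mathbb E\,d(f(p),f(p'))^2.\tag{3}$$

*Then $X$ has an $(R,s)$-test in dimension $|M|$.*

**Proof** Define $\phi:M\to\mathbb Z^M$ by $\phi(a)_b=\lfloor\rho(a,b)\rfloor$. Put $u=\phi(p')-\phi(p)$ and $v=\phi(q')-\phi(q)$. The integer parts of two reals at distance at most 1 differ by at most 1, so $\|u\|_\infty\le1$. The coordinate of $v$ indexed by $q$ is at least $R$. Given a field $Y$, apply Eq. 3 to $a\mapsto Y_{\phi(a)}$ and average over $Y$. Translation invariance gives Eq. 2. ∎

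The next lemma is a form of the submultiplicativity used in [13].

**Lemma 2.2** *If $X$ has an $(R,s)$-test in dimension $k$ and an $(R',s')$-test in dimension $k'$, then it has an $(RR',ss')$-test in dimension $kk'$.*

**Proof** Take the two tests $(u,v)$ and $(u',v')$ independent, and consider $u\otimes u'$ and $v\otimes v'$ in $\mathbb Z^{kk'}$. The norm conditions hold because $\|a\otimes b\|_\infty=\|a\|_\infty\|b\|_\infty$.

If $Y$ is a field on $\mathbb Z^{kk'}$, then $z\mapsto Y_{z\otimes b}$ and $z\mapsto Y_{a\otimes z}$ are fields for all fixed $a$ and $b$. Conditioning first on $v'$ and then on $u$, we get

$$\mathbb E\,d(Y_0,Y_{v\otimes v'})^2\le s\,\mathbb E\,d(Y_0,Y_{u\otimes v'})^2\le ss'\,\mathbb E\,d(Y_0,Y_{u\otimes u'})^2 .\qquad∎$$

We now attach a chain to a test. Let $W=\{0,\dots,R-1\}^k$ and $V=\{0,1\}^W$. A state is a pattern of bits seen through the window $W$. In one step, the window moves by a fresh copy of $u$. The bits that leave it are forgotten, and the bits that enter it are drawn at random. For $k=1$ this is a walk on the de Bruijn graph [3].

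Formally, let $\omega:\mathbb Z^k\to\{0,1\}$ consist of independent uniform bits, independent of $u$. Define $\omega^z\in V$ by $\omega^z(w)=\omega(z+w)$, and set

$$Q(x,y)=\Pr(\omega^0=x,\ \omega^u=y).$$

Since $u$ has a symmetric law, $Q$ is symmetric. Its marginals are uniform, so it defines a reversible transition matrix with uniform $\pi$. We call this the *window chain* of the test.

**Theorem 2.3** *Suppose that $X$ has an $(R,s)$-test in dimension $k$, with $R\ge5$. The window chain is irreducible, has $n=2^{R^k}$ states, and satisfies*

$$\tau_X\le s,\qquad \mu\ge\sum_{x,y}\pi(x)\pi(y)\rho(x,y)^2\ge\frac{R^2}{32},$$

*where $\rho$ is the distance in its graph.*

**Proof** If $\|z\|_\infty\ge R$, then $W$ and $z+W$ are disjoint. Hence $\omega^0$ and $\omega^z$ are independent uniform states.

Let $a\ne0$ be a possible value of $u$. For any states $x$ and $y$, the event $\{\omega^0=x,\ \omega^{Ra}=y\}$ has positive probability. On this event, $\omega^0,\omega^a,\dots,\omega^{Ra}$ is a possible trajectory from $x$ to $y$. This proves irreducibility.

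Given $f:V\to X$, apply Eq. 2 to the field $Y_z=f(\omega^z)$. The left-hand side is $\mathcal V(f)$, by independence, and the right-hand side is $s\,\mathcal E(f)$. Thus $\tau_X\le s$.

It remains to bound the distances. Put $t=\lfloor R/4\rfloor$ and $m=R-2t$, so that $m\ge3$ and $2t\le m$. A transition from $x$ to $x'$ with displacement $a$ satisfies $x'(w)=x(w+a)$ whenever both $w$ and $w+a$ lie in $W$. Therefore, if $\rho(x,y)\le t$, there is a $z$ with $\|z\|_\infty\le t$ such that

$$y(w)=x(w+z)\qquad\text{for all }w\in\{t,\dots,R-1-t\}^k .$$

For fixed $x$ and $z$, this prescribes $m^k$ bits of $y$. For independent uniform $x$ and $y$, we obtain

$$\Pr(\rho(x,y)\le t)\le(m+1)^k\,2^{-m^k}\le2^{k(m-1)-m^k}\le\tfrac12 .$$

Here we used $m+1\le2^{m-1}$ and $m^k\ge1+k(m-1)$. So $\rho(x,y)>R/4$ with probability at least $1/2$, and the mean of $\rho^2$ is at least $R^2/32$. The unit length function in Eq. 1 shows that $\mu$ is at least this mean. ∎

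## 3 Spaces in which $\tau_X$ controls $\mu$

We use the nonlinear Maurey–Pisier theorem in the following form. It is the contrapositive of [13, Theorem 1.5], together with the fact that every finite metric embeds in a grid $(\{1,\dots,m\}^k,\|\cdot\|_\infty)$ with distortion as close to 1 as desired.

**Theorem 3.1 ([13])** *If $X$ is not universal, there are finite constants $q$ and $\Gamma$ with the following property. For every $k$ there is an even $m$ such that every $f:\mathbb Z_m^k\to X$ satisfies*

$$\frac1k\sum_{j=1}^k\mathbb E\,d\big(f(x+\tfrac m2e_j),f(x)\big)^2\le\Gamma^2m^2k^{-2/q}\;\mathbb E\,d(f(x+\varepsilon),f(x))^2,$$

*where $x\in\mathbb Z_m^k$ and $\varepsilon\in\{-1,0,1\}^k$ are independent and uniform.*

**Proof of Theorem 1.1** Suppose first that $X$ is universal. By continuity, positive length functions come arbitrarily close to the maximum in Eq. 1. For such an $l$, embed $(V,\mathrm{dist}_l)$ in $X$ with distortion close to 1. Since $\mathrm{dist}_l\le l$ on edges, this gives $\tau_X\ge\mu$, and hence equality.

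Now suppose that $X$ is not universal. In Theorem 3.1, choose $k$ so that $4\Gamma^2k^{-2/q}\le1/4$, and put $R_0=m/2$. Give $\mathbb Z_m^k$ the metric equal to the largest cyclic distance among the coordinates. By Lemma 2.1, $X$ has an $(R_0,R_0^2/4)$-test in dimension $k_0=m^k$. Every test has $s\ge1$, so $R_0\ge2$.

By Lemma 2.2, for every $j$ there is an $(R_0^j,\,R_0^{2j}/4^j)$-test in dimension $k_0^j$. For $j\ge5$, Theorem 2.3 gives a chain with

$$\frac{\mu}{\tau_X}\ge\frac1{\tau_X}\sum_{x,y}\pi(x)\pi(y)\rho(x,y)^2\ge\frac{4^j}{32}\ge2^j.\tag{4}$$

Its number of states satisfies

$$\log\log n=j\,k_0^j\log R_0\le C^j,\qquad\text{where }C=2k_0\log R_0 .$$

Thus $2^j\ge(\log\log n)^\alpha$ for $\alpha=1/\log C$. Finally, every $f:V\to X$ satisfies $\mathcal V(f)\le\tau_X\mathcal E(f)\le\tau_X\|f\|_{\rm Lip}^2$. The bound on average distortion therefore follows from Eq. 4. ∎

When $X$ is not universal, $\tau_X$ may still control $\mu$ in a weaker sense. This is measured by

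$$t_X(m)=\inf\{\tau_X(P):\mu(P)\ge m\}.$$

We compare $t_X$ with a quantity that involves neither chains nor averaging.

For a finite set $M$, let $\mathcal C(M)$ be the convex cone of finite sums

$$D(a,b)=\sum_ic_i\,d(f_i(a),f_i(b))^2,\qquad c_i\ge0,\quad f_i:M\to X .$$

These are the squared distances induced by maps into Euclidean products of rescaled copies of $X$. In particular, $\sqrt D$ satisfies the triangle inequality.

For an integer $R\ge2$, let $s_X(R)$ be the supremum of the numbers $s$ such that every finite metric space $(M,\rho)$ has a $D\in\mathcal C(M)$ with

$$D(a,b)\le1\ \text{ if }\rho(a,b)\le1,\qquad D(a,b)\ge s\ \text{ if }\rho(a,b)\ge R.\tag{5}$$

This is coarse embeddability at a single scale. The function $s_X$ is non-decreasing, and a path with $R$ edges shows that $s_X(R)\le R^2$.

**Theorem 3.2** *For every integer $R\ge5$,*

$$t_X(R^2/32)\le s_X(R)\qquad\text{and}\qquad t_X(9R^2)\ge\tfrac18\min(s_X(R),R).$$

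*If $X$ contains an isometric copy of a nondegenerate interval, then $t_X(9R^2)\ge s_X(R)/8$.*

*In particular, for any $X$, the following are equivalent: $\mu$ is bounded on every family of chains on which $\tau_X$ is bounded; and $s_X(R)\to\infty$ as $R\to\infty$.*

**Proof** For the first inequality we use a standard separation argument, as in [11, 19, 25]. Let $s>s_X(R)$, and choose $M$ for which Eq. 5 has no solution. Let $A$ be the set of ordered pairs at distance at least $R$. Let $B$ be the set of ordered pairs at distance at most 1, including the diagonal pairs.

In $\mathbb R^{A\cup B}$, the restriction of $\mathcal C(M)$ is disjoint from the open convex set

$$U=\{D:\ D<1\text{ on }B,\ D>s\text{ on }A\}.$$

Hence some nonzero linear functional $\sum_{e\in B}\beta_eD_e-\sum_{e\in A}\alpha_eD_e$ is non-negative on the cone and negative on $U$. Negativity on $U$ forces $\alpha_e\ge0$, $\beta_e\ge0$ and $\sum\beta_e\le s\sum\alpha_e$.

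Since the functional is nonzero, we can normalize it so that $\sum\alpha_e=1$. Adding weight to a diagonal pair, we can also arrange that $\sum\beta_e=s$. The probability distributions $(\beta_e/s)$ and $(\alpha_e)$ then satisfy Eq. 3. Lemma 2.1 and Theorem 2.3 give a chain with $\mu\ge R^2/32$ and $\tau_X\le s$. This proves the first inequality.

For the other inequalities, consider a chain with $\mu\ge9R^2$.

Suppose first that $\tau\le R^2$. Take an optimal $l$ in Eq. 1, normalized so that the denominator is 1. For each $y$, the function $\mathrm{dist}_l(\cdot,y)$ changes by at most $l(e)$ along an edge $e$, so its variance under $\pi$ is at most $\tau/2$. Let $Z=\mathrm{dist}_l(x,y)$, where $x$ and $y$ are independent with law $\pi$. By subadditivity of variance on product spaces, $\mathrm{Var}\,Z\le\tau\le R^2$. Since $\mathbb EZ^2=\mu\ge9R^2$, we have $\mathbb EZ\ge\sqrt8\,R$. Chebyshev's inequality gives $\Pr(Z\ge R)\ge1/2$.

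Replace each edge $e$ by a path of $\lfloor l(e)\rfloor+1$ unit edges, and let $M$ be the vertex set of the resulting graph. Its graph metric is at least $\mathrm{dist}_l$ on $V$. For $0\le s<s_X(R)$, take $D$ as in Eq. 5. Then $D(x,y)\le(l(x,y)+1)^2$ on the original edges. Therefore

$$\frac s2\le\sum_{x,y}\pi(x)\pi(y)D(x,y)\le\tau_X\sum_{x,y}Q(x,y)D(x,y)\le4\tau_X ,$$

and so $\tau_X\ge s_X(R)/8$.

Suppose now that $\tau>R^2$. If $X$ contains an interval, then $\tau_X\ge\tau>R^2\ge s_X(R)$. In general, Cheeger's inequality [23] gives a nonempty set $S$ with $\pi(S)\le1/2$ and $Q(S,V\setminus S)\le\sqrt{2/\tau}\;\pi(S)$. A map that takes one value on $S$ and another on its complement shows that $\tau_X\ge\sqrt{\tau/8}\ge R/8$.

The final assertion follows because its first condition says that $t_X(m)\to\infty$. ∎

### 3.1 Examples

**Nonnegative curvature.** Let $X$ be the quadratic Wasserstein space over $\mathbb R^3$, which has nonnegative Alexandrov curvature. It contains the square root of every finite metric with distortion arbitrarily close to 1 [2]. Thus $s_X(R)\ge R$, and Theorem 3.2 gives $\mu=O((1+\tau_X)^2)$ for every chain.

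**Finite cotype.** A Banach space of finite cotype is not universal [13], so Theorem 1.1 shows that $\mu/\tau_X$ is unbounded. On the other hand, a recent preprint [26] constructs a Banach space of finite cotype that contains the square root of every finite metric. For that space, $\mu=O((1+\tau_X)^2)$ as above. The conditions in Theorems 1.1 and 3.2 therefore differ even among Banach spaces.

**Regular graphs.** Let $R\ge6$ be even, let $k=R^2$, and let $u$ be uniform on $\{-1,1\}^k$. The window construction then gives the nearest-neighbor walk on a regular multigraph, and the distance estimate in Theorem 2.3 gives $\mu\ge R^2/32$.

For a Hadamard space $X$, [6, Theorem 5] states that every $g:\mathbb Z_{2R}^k\to X$ satisfies

$$\frac1k\sum_j\mathbb E\,d(g(z+Re_j),g(z))^2\le\Big(4+\frac R{\sqrt k}\Big)^2\,\mathbb E\,d(g(z+u),g(z))^2,$$

where $z$ is uniform. Draw the bits $\omega$ on this torus and take $g(z)=f(\omega^z)$. The windows at $z$ and $z+Re_j$ are disjoint, and the windows at $z$ and $z+u$ have joint law $Q$. Averaging over $\omega$ gives $\tau_X\le25$. Here $\log\log n=R^2\log R$. The next section obtains a larger value of $\mu$ in terms of $n$.

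## 4 Product chains in nonpositive curvature

Let $X$ be a Hadamard space. A random point $Y$ with finitely many values has a barycenter $b(Y)$, which depends only on its law. We use three standard facts [24]. For all such $Y,Y'$ on a common probability space and all points $z,p_1,\dots,p_4$,

$$d(z,b(Y))^2+\mathbb E\,d(b(Y),Y)^2\le\mathbb E\,d(z,Y)^2,\tag{6}$$

$$d(b(Y),b(Y'))^2\le\mathbb E\,d(Y,Y')^2,\tag{7}$$

$$d(p_1,p_3)^2+d(p_2,p_4)^2\le d(p_1,p_2)^2+d(p_2,p_3)^2+d(p_3,p_4)^2+d(p_4,p_1)^2.\tag{8}$$

A chain is *lazy* if all its holding probabilities are at least $1/2$. Let $P_1,\dots,P_N$ be lazy chains with stationary distributions $\pi_1,\dots,\pi_N$. In the product chain $P=P_1\otimes\dots\otimes P_N$, all coordinates move simultaneously and independently. It is irreducible and is reversible with respect to $\pi=\pi_1\otimes\dots\otimes\pi_N$.

A *$j$-step* moves coordinate $j$ according to $P_j$ and fixes the others. For $g:V\to X$, let $\mathcal E_j(g)=\mathbb E\,d(g(x),g(x'))^2$, where $x$ has law $\pi$ and $x'$ is a $j$-step from $x$. Define $\mathcal V_j(g)$ in the same way, but with coordinate $j$ resampled from $\pi_j$. Conditioning on the other coordinates gives

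$$\mathcal V_j(g)\le\tau_X(P_j)\,\mathcal E_j(g).\tag{9}$$

The following lemma is Enflo's inequality [5] for product measures.

**Lemma 4.1** *Every $g:V\to X$ satisfies $\mathcal V(g)\le\sum_j\mathcal V_j(g)$.*

**Proof** The case $N=1$ is trivial. Otherwise write two independent stationary states as $(x_1,x')$ and $(y_1,y')$. Apply Eq. 8 to the points

$$g(x_1,x'),\quad g(y_1,x'),\quad g(y_1,y'),\quad g(x_1,y').$$

Taking expectations and dividing by 2 gives $\mathcal V(g)\le\mathcal V_1(g)+\mathbb E\,\mathcal V(g(x_1,\cdot))$. The lemma follows by induction on $N$. ∎

The real relaxation time of a product of lazy chains is the largest relaxation time of a factor. The next theorem extends this to Hadamard spaces, up to constants. Its proof uses iterated barycenters, a device taken from [6, 14].

**Theorem 4.2** *For every Hadamard space $X$ and all lazy chains $P_1,\dots,P_N$,*

$$\tau_X(P_1\otimes\dots\otimes P_N)\le4+4\max_j\tau_X(P_j).$$

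**Proof** Let $\gamma=\max_j\tau_X(P_j)$. For $g:V\to X$, let $T_jg(x)$ be the barycenter of $g(x')$, where $x'$ is a $j$-step from $x$. Given $f:V\to X$, put $f_0=f$, $f_j=T_jf_{j-1}$ and $F=f_N$.

Let $(x,y)$ have law $Q$, and set

$$z^j=(x_1,\dots,x_j,y_{j+1},\dots,y_N).$$

Then $z^0=y$ and $z^N=x$. Each $z^j$ has law $\pi$, and $z^{j-1}$ is a $j$-step from $z^j$. Define

$$v_j=\mathbb E\,d(f_j(z^j),f_{j-1}(z^{j-1}))^2,\qquad v_0=\mathbb E\,d(f(x),F(x))^2 .$$

Condition on $x$ and on $y_{j+1},\dots,y_N$. The point $f(x)$ is then fixed, and $f_j(z^j)$ is the barycenter of $f_{j-1}(z^{j-1})$. By Eq. 6,

$$\mathbb E\,d(f(x),f_j(z^j))^2+v_j\le\mathbb E\,d(f(x),f_{j-1}(z^{j-1}))^2 .$$

Summing over $j$ gives

$$v_0+\sum_{j=1}^Nv_j\le\mathcal E(f).\tag{10}$$

We next show that $\mathcal E_j(f_j)\le4v_j$. Let $w$ have law $\pi$, and let $w'$ and $w''$ be independent $j$-steps from $w$. By reversibility, both $f_j(w')$ and $f_j(w'')$ are at mean squared distance $v_j$ from $f_{j-1}(w)$. Hence

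$$\mathbb E\,d(f_j(w'),f_j(w''))^2\le4v_j .$$

The pair $(w',w'')$ is a stationary transition of $P_j^2$ in coordinate $j$. For distinct states $a$ and $c$, laziness gives

$$P_j^2(a,c)\ge\big(P_j(a,a)+P_j(c,c)\big)P_j(a,c)\ge P_j(a,c).$$

Thus $\mathcal E_j(f_j)\le4v_j$.

Taking barycenters in another coordinate does not increase $\mathcal E_j$. Indeed, let $i\ne j$, and let $w'$ be a $j$-step from a stationary state $w$. These two states agree in coordinate $i$, so we can apply the same $i$-step to both. The resulting pair has the same law as $(w,w')$. By Eq. 7, $\mathcal E_j(T_ig)\le\mathcal E_j(g)$ for every $g$. It follows that $\mathcal E_j(F)\le4v_j$ for $1\le j\le N$.

Lemma 4.1 and Eq. 9 now give $\mathcal V(F)\le4\gamma\sum_{j\ge1}v_j$. By the triangle inequality in $L^2$, the Cauchy–Schwarz inequality and Eq. 10,

$$\sqrt{\mathcal V(f)}\le2\sqrt{v_0}+2\sqrt{\gamma\sum_{j\ge1}v_j}\le2\sqrt{1+\gamma}\,\sqrt{\mathcal E(f)}.\qquad∎$$

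Since $\tau_X\le\mu$, flows for the factors bound $\tau_X$ for the product. They need not give a good flow for the product itself, as the first example shows.

### 4.1 Examples

**Birth-death chains.** Let $K\ge1$. Let $B$ be the chain on $\{0,\dots,K\}$ that moves up with probability $1/6$ and down with probability $1/3$ when these moves are possible, and otherwise stays. It is lazy, and its stationary distribution $\sigma(i)$ is proportional to $2^{-i}$.

We check that $\tau_X(B)\le35$ for every metric space $X$, using the geometric length function of [8, Section 3.1]. Put $\delta_i=d(f(i-1),f(i))$ and $c=1/(1-2^{-1/2})$. For $x<y$, the triangle and Cauchy–Schwarz inequalities give

$$d(f(x),f(y))^2\le c\,2^{y/2}\sum_{i=x+1}^y2^{-i/2}\delta_i^2 .$$

Therefore

$$\mathcal V(f)\le2c\sum_i2^{-i/2}\delta_i^2\sum_{y\ge i}\sigma(y)2^{y/2}\le2c^2\sum_i\sigma(i)\delta_i^2=3c^2\,\mathcal E(f),$$

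and $3c^2<35$.

**Proof of Theorem 1.2** Let $P=B^{\otimes N}$ with $N=2^K$. By Theorem 4.2, $\tau_X(P)\le144$ for every Hadamard space $X$.

Regard the states as points of $\ell_\infty^N$. Every transition has length at most 1. Let $x$ and $y$ be independent stationary states. Since $\sigma(0)\ge1/2$, the probability that $\{x_j,y_j\}=\{0,K\}$ is $2\sigma(0)\sigma(K)\ge2^{-K-1}$. These events are independent over $j$, so

$$\Pr(\|x-y\|_\infty=K)\ge1-e^{-1/2}>\tfrac13.\tag{11}$$

The unit length function in Eq. 1 gives $\mu\ge K^2/3$. Since $n=(K+1)^N$, we have $\log\log n=K+\log\log(K+1)\le2K$. ∎

**Normed spaces.** Naor's average John theorem [18] states that the square root of any $N$-dimensional norm, with any probability measure, has average distortion $O(\sqrt{\log N})$ in Hilbert space. Naor also showed that $\ell_p$, for $p\ge2$, has average distortion $O(p)$ in Hilbert space [17, 18].

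The proof in [18] that the first bound is sharp uses a classical expander. That argument does not apply to all Hadamard targets, by [9]. The product chains above show that both bounds remain sharp.

**Corollary 4.3** *For every $N\ge2$ there is a finitely supported probability measure on $\mathbb R^N$ such that, for $0<\theta\le1$, the metric $\|x-y\|_\infty^\theta$ has average distortion at least $\lfloor\log N\rfloor^\theta/21$ in every Hadamard space.*

*For every $2\le p<\infty$ there is a finitely supported probability measure on $\ell_p$ whose average distortion in every Hadamard space is at least $\lfloor p\rfloor/42$.*

**Proof** Put $K=\lfloor\log N\rfloor$, and use the stationary distribution of $B^{\otimes2^K}$ on the first $2^K$ coordinates. If $f$ is $L$-Lipschitz for $\|x-y\|_\infty^\theta$, then $\mathcal E(f)\le L^2$, and so $\mathcal V(f)\le144L^2$. By Eq. 11, the mean of $\|x-y\|_\infty^{2\theta}$ is at least $K^{2\theta}/3$. The first claim follows since $12\sqrt3<21$.

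For the second claim, take $K=\lfloor p\rfloor$ and $\theta=1$. In dimension $2^K$ we have $\|x\|_\infty\le\|x\|_p\le2\|x\|_\infty$, so changing the norm costs a factor of at most 2. ∎

## 5 Size and degree of the chains

Two questions are left open. First, the lower bound in Theorem 1.1 is a power of $\log\log n$, while the corresponding bound of Mendel and Naor [13] for worst-case distortion is a power of $\log n$. We do not know whether every non-universal space also forces average distortion at least a power of $\log n$. Corollary 4.3 is sharp in terms of the dimension for $\theta=1/2$, and in terms of $p$, but we make no such claim in terms of $n$.

Second, our chains have unbounded degree. Whether one sequence of bounded-degree graphs is an expander for every Hadamard space is a known problem [6, 16], and the results above do not settle it.
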